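# MINIMAX ESTIMATION OF RATIOS OF DENSITY DERIVATIVES FROM OBSERVATIONS WITH DEPENDENT SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A ratio of partial derivatives of a multivariate density of known Hölder smoothness is estimated at a point where the denominator is bounded away from zero. Each observation carries an unobserved shift that may depend on the past in any way. For arbitrary known bounds on the $p$-th moments of the shifts, $p\ge1$, the minimax mean absolute error over a sufficiently large Hölder ball is found up to constant factors. The same is done in $L_k$ when $p$ is large enough, or when only the average of the moments is bounded. The rates are attained by calibrated kernel estimators, which can beat ordinary kernel ratios by a power of the sample size. The main part of the mean square error is obtained under weaker conditions on the shifts than before. The results are applied to contractive autoregression with arbitrary predictable coefficients.

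**Keywords:** ratio estimation, dependent observations, minimax rate, mean square error, autoregression.

## 1. INTRODUCTION

Ratios of derivatives of a probability density function (p.d.f.), such as its logarithmic derivative, are used in filtering, adaptive control and empirical Bayes estimation. In a dynamic system the noise $\varepsilon_n$ whose p.d.f. is needed is rarely observed. One sees $z_n=\varepsilon_n+g_{n-1}$, where the shift $g_{n-1}$, typically a prediction error, is determined by the past.

Koshkin and Vasil'iev (2002, Theorem 3) showed that a regularized ratio of kernel estimators keeps the $L_k$ rate $v_N$ and the mean square error (MSE) of the unshifted case; see also Vasil'ev and Koshkin (2000). They require, among other things, that $N^{-1}\sum E\|g_{n-1}\|^{2m}=o(v_N^{2m})$ for some $m\ge2k$. So the shifts must be smaller than the estimation error. Vasiliev (2014) obtained finite-sample $L_k$ bounds for truncated ratios.

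Minimax results are known in neighbouring models. Delaigle and Meister (2008) treat independent errors with different known laws, and Neumann (1997) and Johannes (2009) treat a common unknown law from which a sample is available. Chao and Dobriban (2023) find the rate for a p.d.f. when the shifts have a common moment bound and may depend on the current $\varepsilon_n$, which leads to different rates.

This paper determines how large the shifts may be, and what can be achieved when they are larger. Suppose that the highest derivative in the ratio has order $\varpi$ and smoothness $\sigma>1$, that the dimension is $s$, and that the noise moments of orders below $\ell\le\sigma$ are known. Thus $\ell=1$ means no information and $\ell=2$ covers centred noise. Put $\varkappa=s+2\varpi+2\sigma$. For the class of Definition 1, with $L$ large enough, we prove the following.

— If $N^{-1}\sum E\|g_{n-1}\|^p\le\rho^p\le1$ and $p\ge\ell$, the minimax $L_k$ risk is of order $N^{-\sigma/\varkappa}+\rho^{\min(\ell,p/k)}$.

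— If $E\|g_{n-1}\|^p\le\rho_n^p$ with known $\rho_n\le1$ and $p\ge k\sigma$, it is of order
$$\min_{M\le N}\big(\rho_{(M)}^{\ell}+M^{-1/2}\big)+\min_{M\le N}\big(\rho_{(M)}^{\sigma}+M^{-\sigma/\varkappa}\big),$$
where $\rho_{(1)}\le\dots\le\rho_{(N)}$ are the ordered bounds. So all but a vanishing fraction of the shifts may be as large as the bandwidth with no loss of rate.

— For $k=1$ and $\ell\le p<\sigma$, the second minimum is replaced by the root of an explicit equation.

Correcting for small errors by a finite series of derivatives is an old idea (Chesher, 1991; Carroll and Hall, 2004). The closest method to ours is that of Evdokimov and Zeleneev (2023), who estimate the coefficients of such a series in moment-condition models with i.i.d. data. Farahi and Vashistha (2026) use an audit sample to correct a kernel discrepancy. Lower bounds from pairs with equal convolutions appear in Neumann (1997). Here the shifts have no common law, and the coefficients being estimated are random.

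## 2. PROBLEM SETTING

Let $\{\mathcal F_n\}$ be a filtration. The vector $\varepsilon_n\in R^s$ is $\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$ and has p.d.f. $f$. The shift $g_{n-1}$ is $\mathcal F_{n-1}$-measurable. For a multi-index $j$ write $f_j=\partial^jf$. Given a point $t$ and multi-indices $a\ne b$, we estimate
$$T=T(f)=f_a(t)/f_b(t)\quad\text{from}\quad z_n=\varepsilon_n+g_{n-1},\quad n=1,\dots,N.\tag{1}$$

Fix $\sigma>1$, $k\ge1$ and an integer $\ell\in[1,\sigma]$. Put
$$\varpi=\max(|a|,|b|),\qquad \varkappa=s+2\varpi+2\sigma,\qquad \bar k=\max(k,2).$$
We write $\|X\|_k=(E|X|^k)^{1/k}$, and $\chi$ denotes an indicator. For $\tau>0$ let $r(\tau)$ be the largest integer strictly below $\tau$. The norm $|F|_\tau$ is the largest of the sup norms of the derivatives of $F$ of orders $0,\dots,r(\tau)$ and of the $(\tau-r(\tau))$-Hölder constants of those of order $r(\tau)$.

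**Definition 1.** For $L\ge1$, the class $\mathcal N(L)$ consists of the densities with
$$|f|_{\varpi+\sigma}\le L,\qquad |f_b(t)|\ge1/L,\qquad E\|\varepsilon_1\|^{\bar k(\ell-1)}\le L,$$
whose moments of orders below $\ell$ equal known numbers. These numbers are assumed to be the moments of some density. For $\ell=1$ there is no moment condition.

**Definition 2.** A *sample* is a set $S\subset\{1,\dots,N\}$ of nonrandom size $|S|\ge1$ such that each event $\{n\in S\}$ is determined by $z_1,\dots,z_{n-1}$.

Let $\langle\cdot\rangle_S$ be the average over $n\in S$ of an expression in $z=z_n$, $\varepsilon=\varepsilon_n$, $g=g_{n-1}$. Put
$$D_\tau(S)=\langle(1\wedge\|g\|)^\tau\rangle_S,\qquad B(S)=1\wedge\langle\|g\|^{\ell-1}(1\wedge\|g\|)\rangle_S .$$
Note that $D_\ell(S)\le B(S)$.

For a power series $P$, let $[P]_r$ be its part of degree at most $r$. For a polynomial $P$, let $|P|$ be the largest modulus of its coefficients. Let $\mathcal P_r$ be the set of real polynomials of degree at most $r$ with $P(0)=1$ and $|P|\le e^{sr}$. Let $\|\cdot\|_*$ be the norm of $L_2(\Gamma)$, where $\Gamma$ is the standard normal law on $R^s$. Put
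$$\varphi(\xi)=Ee^{-\mathrm i\xi'\varepsilon_1},\qquad \hat\varphi_S(\xi)=\langle e^{-\mathrm i\xi'z}\rangle_S.$$

Averaged over a sample, small shifts act on $f$ approximately as a differential operator. We fit its inverse at low frequencies and apply it to a kernel estimator. Fix $\tau\in[1,\sigma]$, put $r=r(\tau)$, and choose a reference sample $I$. Samples may overlap.

*Step 1.* Put
$$A(x)=\sum_{|j|<\ell}E(-\varepsilon_1)^j\frac{x^j}{j!},\qquad \hat A(x)=\sum_{|j|<\ell}\langle(-z)^j\rangle_I\frac{x^j}{j!}.$$
Obtain $\check P\in\mathcal P_{\ell-1}$ by clipping the coefficients of $[A/\hat A]_{\ell-1}$, and set $\check\varphi(\xi)=\check P(\mathrm i\xi)\hat\varphi_I(\xi)$.

*Step 2.* For a sample $S$, let $\hat P_S(x)=\sum\hat P_{S,j}x^j$ minimize $\|P(\mathrm i\xi)\hat\varphi_S-\check\varphi\|_*^2$ over $P\in\mathcal P_r$. This quadratic problem is strictly convex.

*Step 3.* For $d\in\{a,b\}$ and a compactly supported $W\in C^{\varpi+r}$ put
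$$\Lambda_d(W,S)=\sum_{|j|\le r}\hat P_{S,j}\,\langle(\partial^{d+j}W)(t-z)\rangle_S.\tag{2}$$

A *kernel of order* $\nu$ is a compactly supported $K\in C^{\varpi+r}$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for $0<|j|<\nu$. Write $K_h=h^{-s}K(\cdot/h)$. For a main sample $J$, the estimators are
$$\hat f_d=\Lambda_d(K_h,J),\qquad \tilde T=\hat f_a/\hat f_b\ \text{ clipped to }[-H,H],\quad H=2L^2,\tag{3}$$
with $\tilde T=0$ if $\hat f_b=0$. For $\tau=1$, $\hat f_d$ is the ordinary kernel estimator.

Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters and the kernel. They never depend on $N$, $f\in\mathcal N(L)$, the shifts, their bounds, the bandwidths or the samples.

## 3. PROPERTIES OF $\Lambda_d(W,S)$

We use Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11): for martingale differences $X_n$ and $q\ge1$,
$$E\Big|\sum X_n\Big|^q\le C_q\Big\{E\Big(\sum E(|X_n|^2\mid\mathcal F_{n-1})\Big)^{q/2}+\sum E|X_n|^q\Big\}.\tag{4}$$
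Put $\bar g=g\,\chi(\|g\|\le1)$ and
$$G_S(x)=\sum_{|j|\le r}\langle(-\bar g)^j\rangle_S\frac{x^j}{j!},\qquad P_S=[1/G_S]_r,\qquad \delta=\|B(I)\|_k+|I|^{-1/2}.$$

**Lemma 1.** Let $D=D_\tau(S)$. Then $|P_{S,j}|\le e^{sr}D^{|j|/\tau}$ for $j\ne0$, so that $P_S\in\mathcal P_r$. For every function $F$ with $|F|_\tau<\infty$ and every $x$,
$$\Big|\sum_{|j|\le r}P_{S,j}\langle\partial^jF(x-g)\rangle_S-F(x)\Big|\le C|F|_\tau D.$$

*Proof.* We may assume $D>0$. By Jensen's inequality, $D_q(S)\le D^{q/\tau}$ for $0<q\le\tau$. So the moduli of the nonconstant coefficients of $G_S(x/D^{1/\tau})$ sum to at most $e^s-1$. The first claim follows from $P_S=[\sum_{n=0}^r(1-G_S)^n]_r$.

Next,
$$\Big|\partial^jF(x-g)-\sum_{|j'|\le r-|j|}\frac{(-\bar g)^{j'}}{j'!}\partial^{j+j'}F(x)\Big|\le C|F|_\tau(1\wedge\|g\|)^{\tau-|j|}.$$
This is Taylor's formula if $\|g\|\le1$, and is trivial otherwise. Average over $S$, multiply by $P_{S,j}$ and sum over $j$. The polynomial terms add up to $F(x)$, because $[P_SG_S]_r=1$. Each remainder is at most $C|F|_\tau D^{|j|/\tau}D^{1-|j|/\tau}$. ∎

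**Lemma 2.** For $f\in\mathcal N(L)$ and arbitrary shifts,
$$\big\||\hat P_S-P_S|\big\|_k\le C\big(\delta+\|D_\tau(S)\|_k+|S|^{-1/2}\big).$$

*Proof.* If $r=0$, both polynomials equal 1, so let $\tau>1$. Put
$$\varphi_S=\varphi\,\langle e^{-\mathrm i\xi'g}\rangle_S,\qquad U_S=\|(1+\|\xi\|)^\sigma(\hat\varphi_S-\varphi_S)\|_* .$$
For each $\xi$, $\hat\varphi_S-\varphi_S$ is an average of bounded martingale differences. By (4) and Minkowski's inequality, $\|U_S\|_{\bar k}\le C|S|^{-1/2}$. Lemma 1 for $F(x)=e^{\mathrm i\xi'x}$ at $x=0$ gives
$$\|P_S(\mathrm i\xi)\hat\varphi_S-\varphi\|_*\le C(D_\tau(S)+U_S).\tag{5}$$

*(a) The reference estimator.* We show that
$$\big\|\,\|\check\varphi-\varphi\|_*\big\|_k\le C\delta.\tag{6}$$
In this part, form $G_I$ and $P_I$ with $\ell$ in place of $\tau$. By (5) for that choice, it suffices to prove $\||\check P-P_I|\|_k\le C\delta$.

The map $\hat A\mapsto\check P$ is bounded and locally Lipschitz. It sends $[AG_I]_{\ell-1}$, which lies in a bounded set, to $P_I$. Hence
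$$|\check P-P_I|\le C\big(1\wedge|\hat A-[AG_I]_{\ell-1}|\big).$$
This is at most $CB(I)$ if $B(I)=1$, so consider the event $B(I)<1$. By the binomial formula, the coefficients of $\hat A-[AG_I]_{\ell-1}$ are bounded linear combinations of
$$\langle g^j-\bar g^j\rangle_I,\qquad \langle g^j\chi(\|g\|\le1)(\varepsilon^{j'}-E\varepsilon^{j'})\rangle_I,\qquad \langle g^j\chi(\|g\|>1)(\varepsilon^{j'}-E\varepsilon^{j'})\rangle_I,$$
with $|j|+|j'|<\ell$. The first is at most $B(I)$ in modulus. The second has $L_{\bar k}$ norm at most $C|I|^{-1/2}$ by (4).

For the third, put $\beta_n=|I|^{-1}\chi(n\in I)\|g_{n-1}\|^{\ell-1}(1\wedge\|g_{n-1}\|)$. Multiply its $n$-th term by the predictable factor $\chi(\beta_1+\dots+\beta_n<1)$, which changes nothing when $B(I)<1$. The predictable weights of $\varepsilon_n^{j'}-E\varepsilon^{j'}$ now have moduli summing to at most $B(I)$. So (4) with $q=k$ bounds the $L_k$ norm by $C\|B(I)\|_k$. This proves (6).

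*(b) Nondegeneracy.* The mass of $f$ in the unit ball around $t$ is bounded below on $\mathcal N(L)$. Otherwise, by the Arzelà–Ascoli theorem, a sequence in the class would converge on this ball to zero together with its derivatives up to order $\varpi$, contrary to $|f_b(t)|\ge1/L$. Therefore
$$\|\varphi\|_*^2=E\exp(-\|\varepsilon_1-\varepsilon_2\|^2/2)\ge2c_0>0.$$
A nonzero polynomial vanishes on a null set. By compactness there is thus $\eta>0$ with $\Gamma(|P(\mathrm i\xi)|\le\eta)\le c_0$ for all $P$ of degree at most $r$ with $|P|=1$. As $|\varphi|\le1$, all $P$ of degree at most $r$ satisfy
$$\|P(\mathrm i\xi)\varphi\|_*\ge c_1|P|,\qquad c_1=\eta\sqrt{c_0}.$$

*(c) The fit.* Let $P=\hat P_S-P_S$ and $D=D_\tau(S)$. By the definition of $\hat P_S$ and (5),
$$\|P(\mathrm i\xi)\hat\varphi_S\|_*\le2\|P_S(\mathrm i\xi)\hat\varphi_S-\check\varphi\|_*\le C(D+U_S+\|\check\varphi-\varphi\|_*).$$
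Also $\|P(\mathrm i\xi)(\hat\varphi_S-\varphi)\|_*\le C_1|P|(U_S+D^{1/\tau})$. If $C_1(U_S+D^{1/\tau})\le c_1/2$, part (b) gives
$$|P|\le C(D+U_S+\|\check\varphi-\varphi\|_*).$$
Otherwise $D+U_S\ge c$, and the same bound holds because $|P|$ is bounded. Now apply (6). ∎

**Theorem 1.** Let $f\in\mathcal N(L)$ and let the shifts be arbitrary. Let $W=h^{-s}V(\cdot/h)$ for a fixed compactly supported $V\in C^{\varpi+r}$, where $h\le1$ and $|S|h^s\ge1$. Put
$$F=W*f_d,\qquad \zeta_d=\langle(\partial^dW)(t-z)-F(t-g)\rangle_S,$$
$$w=(|S|h^{s+2\varpi})^{-1/2},\qquad y=\delta+\|D_\tau(S)\|_k+|S|^{-1/2}.$$
Then $\zeta_d$ is a sum of martingale differences, $\|\zeta_d\|_q\le C_qw$ for all $q\ge1$, and
$$\|\Lambda_d(W,S)-F(t)-\zeta_d\|_k\le C|F|_\tau\,y+Cw\sum_{n=1}^r(y/h^\tau)^{n/\tau}.\tag{7}$$

*Proof.* Given $\mathcal F_{n-1}$, the variable $(\partial^{d+j}W)(t-z_n)$ has mean $\partial^jF(t-g_{n-1})$ and $q$-th absolute moment at most $C_qh^{s-q(s+\varpi+|j|)}$. By (4) and $|S|h^s\ge1$, its centred average $\zeta_{d+j}$ satisfies $\|\zeta_{d+j}\|_q\le C_qwh^{-|j|}$. We have
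$$\Lambda_d(W,S)=\sum_{|j|\le r}\hat P_{S,j}\langle\partial^jF(t-g)\rangle_S+\zeta_d+\sum_{1\le|j|\le r}\hat P_{S,j}\zeta_{d+j}.$$
The variable $Y=D_\tau(S)+|\hat P_S-P_S|$ is bounded, and $\|Y\|_k\le Cy$ by Lemma 2. By Lemma 1, the first sum differs from $F(t)$ by at most $C|F|_\tau Y$, and $|\hat P_{S,j}|\le CY^{|j|/\tau}$. Since $|j|<\tau$, Hölder's inequality gives
$$\|\hat P_{S,j}\zeta_{d+j}\|_k\le C\|Y\|_k^{|j|/\tau}\|\zeta_{d+j}\|_{k\tau/(\tau-|j|)}\le Cw(y/h^\tau)^{|j|/\tau}.\qquad∎$$

## 4. ESTIMATION OF $T$

For the estimator (3) with a kernel of order $\nu$, put
$$w=(|J|h^{s+2\varpi})^{-1/2},\qquad v^2=h^{2\nu}+w^2,\qquad \Delta=\delta+\|D_\tau(J)\|_k,$$
$$K^*=\chi(|a|=\varpi)\,\partial^aK-T\chi(|b|=\varpi)\,\partial^bK.$$

**Theorem 2.** Let $f\in\mathcal N(L)$, $1\le\nu\le\sigma$, $h\le1$ and $w\le1$. If $\tau>1$, assume also that $w\le C_0h^\tau$ for a fixed $C_0$.

(i) For arbitrary shifts, $\|\tilde T-T\|_k\le C(v+\Delta)$.

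(ii) Let $k\ge2$ and let $\nu<\sigma$ be an integer. If $v\to0$ and $\Delta=o(v)$, then
$$E(\tilde T-T)^2=\frac{f(t)\int (K^*)^2}{f_b^2(t)\,|J|h^{s+2\varpi}}+\frac{h^{2\nu}}{f_b^2(t)}\Big[\sum_{|j|=\nu}\frac{f_{a+j}(t)-Tf_{b+j}(t)}{j!}\int u^jK(u)\,du\Big]^2+o(v^2).\tag{8}$$
This is uniform over any family of densities in $\mathcal N(L)$ and shifts on which $\Delta=o(v)$ uniformly.

*Proof.* By Theorem 1,
$$\hat f_d-f_d(t)=\zeta_d+\mathrm{bias}_d+Z_d,\qquad \mathrm{bias}_d=(K_h*f_d)(t)-f_d(t)=O(h^\nu),$$
$$\|Z_d\|_k\le Cy+C\sum_{n=1}^rw^{1-n/\tau}y^{n/\tau},\qquad y=\Delta+wh^{s/2+\varpi}.$$
Thus $\|Z_d\|_k\le C(v+\Delta)$, and $\|Z_d\|_k=o(v)$ in case (ii).

Let $X=|\hat f_a-f_a(t)|+|\hat f_b-f_b(t)|$. Then
$$\Big|\tilde T-T-\frac{\hat f_a-T\hat f_b}{f_b(t)}\Big|\le CH\min(X,X^2),\qquad |\tilde T-T|\le CHX.\tag{9}$$
Indeed, if $X$ is below a small constant, there is no clipping and $\tilde T-T=(\hat f_a-T\hat f_b)/\hat f_b$. Otherwise use $|\tilde T-T|\le2H$. This proves (i).

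In case (ii), $X\le X_1+X_2$ with $X_1=\sum_d|\zeta_d+\mathrm{bias}_d|$ and $X_2=\sum_d|Z_d|$. So $\min(X,X^2)\le4(X_1^2+X_2)$, which is $o(v)$ in $L_2$. Up to $o(v)$ in $L_2$, therefore,
$$f_b(t)(\tilde T-T)=(\zeta_a-T\zeta_b)+(\mathrm{bias}_a-T\,\mathrm{bias}_b).$$
The second bracket is nonrandom, and Taylor's formula gives the second term of (8). The first has mean zero. It is the average over $J$ of martingale differences with conditional variances
$$h^{-s-2\varpi}\Big[f(t)\int(K^*)^2+O\big(h+1\wedge\|g_{n-1}\|\big)\Big].$$
Since $ED_1(J)\le\Delta^{1/\tau}\to0$, this gives the first term of (8). ∎

**Remark 1.** The setting of Koshkin and Vasil'iev (2002, Theorem 3) is $\ell=\tau=1$, $I=J=\{1,\dots,N\}$ and $\sigma=\nu+\gamma$, where $\gamma$ is their Hölder exponent. Their two conditions on the shifts are replaced by the single weaker condition $\|\langle1\wedge\|g\|\rangle\|_k=o(v)$. Under their conditions $L$ need not be known. Take $H=v^{-1/2}$ and use the bounds above with $2k$ in place of $k$; the first remainder in (9) is then $O(v^{3/2})$ in $L_k$. For centred noise, with $\ell=\tau=2$ and $w=O(h^2)$, it suffices that $\|\langle\|g\|^2\rangle\|_k=o(v)$.

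The constants in (8) differ from those printed there. The factor $f(t)$ occurs once, mixed moments of $K$ are taken into account, and both biases remain when $|a|\ne|b|$, since both are of order $h^\nu$.

**Definition 3.** Given $\rho_1,\dots,\rho_N\ge0$ and $1\le p\le\infty$, let
$$\mathcal R_k=\inf_{T^*}\sup\|T^*-T(f)\|_k .$$
The infimum is over all estimators. The supremum is over all models (1) with $f\in\mathcal N(L)$ in which $\|g_{n-1}\|$ has $L_p$ norm at most $\rho_n$ for every $n$.

Let $\rho_{(1)}\le\dots\le\rho_{(N)}$ be the ordered bounds, and put
$$u(q)=1\wedge\min_{1\le M\le N}\max\big(\rho_{(M)},M^{-1/q}\big).$$
For $p<\sigma$, let $h_i=2^{-i}$ and let $R>0$ solve
$$R=\sum_{i\ge0}R_i,\qquad R_i=\min\Big\{h_i^\sigma,\ \min_{1\le M\le N}\max\Big(h_i^{\sigma-p}\rho_{(M)}^p,\ \frac1{RMh_i^{s+2\varpi}}\Big)\Big\}.\tag{10}$$
The sum is positive, bounded, continuous and nonincreasing in $R$, so there is exactly one root.

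**Theorem 3.** There is $L_0$ such that the following hold for $L\ge L_0$, all $N$ and all $\rho_1,\dots,\rho_N$.

(i) If $k\sigma\le p\le\infty$, then $\mathcal R_k\asymp u(2\ell)^\ell+u(\varkappa)^\sigma$.

(ii) If $k=1$ and $\ell\le p<\sigma$, then $\mathcal R_1\asymp u(2\ell)^\ell+R$.

(iii) Let $\ell\le p<\infty$ and $0\le\rho\le1$. If the only restriction on the shifts is $N^{-1}\sum_nE\|g_{n-1}\|^p\le\rho^p$, the minimax $L_k$ risk is of order
$$N^{-\sigma/\varkappa}+\rho^{\min(\ell,\,p/k)}.$$
It is attained by an estimator that depends on neither $\rho$ nor $p$.

**Remark 2.** Put $h=N^{-1/\varkappa}$. In case (i), the rate $h^\sigma$ of unshifted data is attainable if and only if, for some $C$ and all large $N$,

— at least $N/C$ of the bounds $\rho_n$ are at most $Ch$, and

— at least $h^{-2\sigma}/C=o(N)$ of them are at most $Ch^{\sigma/\ell}$.

*Proof of the upper bounds.* Take $K\in C^\infty$ of order $\nu=\sigma$. Let $S(M)$ consist of $M$ indices with the smallest $\rho_n$. Since $T$ is bounded, we may assume that the claimed rate is below 1. In (i) and (ii) take $I=S(M)$ with $M$ attaining $u(2\ell)$. As $p\ge k\ell$, Minkowski's inequality gives $\delta\le2u(2\ell)^\ell$.

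(i) Take $\tau=\sigma$, $J=S(M)$ with $M$ attaining $u(\varkappa)$, and $h=M^{-1/\varkappa}$. Then $w=h^\sigma\le u(\varkappa)^\sigma$ and $\|D_\sigma(J)\|_k\le u(\varkappa)^\sigma$. Apply Theorem 2(i).

(iii) Take $\tau=\sigma$, $I=J=\{1,\dots,N\}$ and $h=N^{-1/\varkappa}$. With $X=\langle\|g\|^p\rangle_I$ we have $D_\sigma(J)\le B(I)\le1\wedge X^{\ell/p}$. Hence
$$EB(I)^k\le EX^{\min(1,k\ell/p)}\le\rho^{\min(p,k\ell)},$$
and Theorem 2(i) applies.

(ii) Here each scale uses its own sample. Take $\tau=p$, and let $i_*$ be the last index with $h_i^\sigma>R$. For $i\le i_*$ we have $R_i\le R<h_i^\sigma$, so $R_i$ equals the inner minimum in (10), attained at some $M_i$. Put
$$S_i=S(M_i),\qquad W^0=K,\qquad W^i=K_{h_i}-K_{h_{i-1}}\ \ (i\ge1),\qquad \hat f_d=\sum_{i\le i_*}\Lambda_d(W^i,S_i),$$
and form $\tilde T$ as in (3). By (9), it suffices to show $E|\hat f_d-f_d(t)|\le C(\delta+R)$.

Let $F^i=W^i*f_d$. By telescoping, $\sum_{i\le i_*}F^i(t)=f_d(t)+O(R)$. For $i\ge1$, $W^i$ and its derivatives annihilate polynomials of degree below $\sigma$. So $\sup|\partial^jF^i|\le C_jh_i^{\sigma-|j|}$ for every $j$, and hence $|F^i|_p\le Ch_i^{\sigma-p}$. This bound also holds for $i=0$.

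By (10), the quantities of Theorem 1 at scale $i$ satisfy
$$M_i^{-1}\le w_i^2\le RR_i\le R^2,\qquad y_i\le\delta+R+R_ih_i^{p-\sigma}.$$
In particular $M_ih_i^s\ge1$ and $y_i/h_i^p\le2(\delta+R)h_i^{-\sigma}$. The right-hand sides of (7) therefore sum to at most
$$C\sum_i\big[R_i+(\delta+R)h_i^{\sigma-p}\big]+CR\sum_{n=1}^r\sum_{i\le i_*}\Big(\frac{\delta+R}{h_i^\sigma}\Big)^{n/p}\le C(\delta+R).$$
Here we summed geometric series and used $h_{i_*}^\sigma>R$ and $n<p$.

It remains to bound the sum of the martingale terms $\zeta_d^i$. For $i\le i'$ we have
$$\int|\partial^dW^i||\partial^dW^{i'}|\le Ch_i^{-s-\varpi}h_{i'}^{-\varpi},\qquad |S_i\cap S_{i'}|\le(M_iM_{i'})^{1/2}.$$
Bound each conditional variance by the second moment, and use $f\le L$. This gives
$$E\Big(\sum_i\zeta_d^i\Big)^2\le C\sum_{i,i'}w_iw_{i'}2^{-s|i-i'|/2}\le C\sum_iw_i^2\le CR^2.\qquad∎$$

## 5. LOWER BOUNDS

Let $\mathrm{KL}$ be the Kullback–Leibler divergence. Suppose two models have ratios $T^0,T^1$, and the divergence between their data laws is at most $C$. Then every estimator has mean absolute error at least $e^{-C}|T^1-T^0|/8$ under one of them (Tsybakov, 2009, Theorem 2.2).

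The next lemma builds two densities that differ at several scales, in such a way that shifts can hide any chosen set of scales.

**Lemma 3.** There are $L_0$ and $\eta_0\in(0,1]$ with the following property. Let $(\varsigma,q)$ be $(\sigma,\varkappa)$ or $(\ell,2\ell)$. Let $h_i\in(0,1]$, $i\in\mathcal I$, be finitely many numbers, each at most half of the previous one; in the second case let there be only one. Let $\pi_i\ge0$ and $\sum\pi_i\le\eta_0$. Then there are $f^0,f^1\in\mathcal N(L_0)$ and, for each $\mathcal A\subset\mathcal I$, laws $\mu^0_{\mathcal A},\mu^1_{\mathcal A}$ on $R^s$ such that:

(a) $|T(f^1)-T(f^0)|\ge c\sum_i\pi_ih_i^\varsigma$;

(b) both laws lie in the ball of radius $\max_{\mathcal A}h_i$ around 0 (radius 0 if $\mathcal A=\emptyset$), and their $p$-th absolute moments are at most $\sum_{\mathcal A}\pi_ih_i^p$ for every $p>0$;

(c) $\mathrm{KL}(f^0*\mu^0_{\mathcal A},\,f^1*\mu^1_{\mathcal A})\le C\sum_{i\notin\mathcal A}\pi_i^2h_i^q$.

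*Proof. Step 1: a smooth density.* Call a density $\psi_0$ regular if it is positive, bounded and smooth, has all moments, and satisfies $|\partial^j\psi_0|\le C_j\psi_0$ for all $j$. Then $\psi_0(x+x')\asymp\psi_0(x)$ for $\|x'\|\le2$.

The prescribed moment vector is interior to the convex hull of the points $(x^j)_{0<|j|<\ell}$. Otherwise a nonconstant nonnegative polynomial would have mean zero under a density. So all nearby vectors are moment vectors of finitely supported laws. Convolving a suitable such law with a narrow rescaling of the density proportional to $\exp(-\sqrt{1+\|x\|^2})$ gives a regular $\psi_0$ with the prescribed moments.

Fix smooth compactly supported functions $\omega_j$, $|j|<\ell$, that vanish for $\|x-t\|\le2$ and satisfy $\int x^{j'}\omega_j=\chi(j=j')$ for $|j'|<\ell$. After any small change of $\psi_0$ near $t$, adding a small combination of the $\omega_j$ restores the mass and the moments. We may therefore assume that
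$$\partial^a\psi_0(t)\ne0,\qquad \partial^b\psi_0(t)\ne0,\qquad \partial_1^\ell(\partial^a-T_0\partial^b)\psi_0(t)\ne0,\qquad\text{where }T_0=T(\psi_0).$$
Indeed, as $a\ne b$, these conditions fail only on the zero set of a nonzero polynomial in the derivatives at $t$.

*Step 2: one scale.* Let $\mathbf e=(1,0,\dots,0)'$. In the case $(\ell,2\ell)$ put $\psi=\psi_0$, $\phi(x)=x^\ell$ and $m_0=\ell$.

In the case $(\sigma,\varkappa)$ put $\phi(x)=x_+^\sigma$ and fix an integer $m_0>\varpi+\sigma+s$. Choose $d_*\in\{a,b\}$ with $|d_*|=\varpi$. Let $\Phi$ be homogeneous of degree $\varpi+\sigma$, smooth away from 0, zero for $x_1\le0$, and equal to $x_1^\sigma x^{d_*}$ on a cone around $\mathbf e$. Obtain $\psi$ from $\psi_0$ by adding a small fixed multiple of $\Phi(\cdot-t)$, smoothly cut off outside a neighbourhood of $t$, and restoring the mass and moments. Then $|\psi|_{\varpi+\sigma}<\infty$ and $\psi\asymp\psi_0$. The derivatives at $t$ up to order $\varpi$ are unchanged. Moreover, $\partial^{d_*}\Phi(x\mathbf e)$ is a positive multiple of $x_+^\sigma$. For the other index $d\in\{a,b\}$, $\partial^d\Phi(x\mathbf e)$ is zero if $|d|=\varpi$, and is $O(|x|^{\sigma+1})$ otherwise.

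Put $\Xi=(\partial^a-T_0\partial^b)\psi$. In both cases, as $x\to0$,
$$\Xi(t+x\mathbf e)=(\text{a polynomial of degree}<m_0)+c_*\phi(x)+O(|x|^{\varsigma+1}),\qquad c_*\ne0.$$
On $[-1,1]$, $\phi$ is not a polynomial of degree below $m_0$. So there are laws $Q^0,Q^1$ on this interval with equal moments of orders below $m_0$ and different integrals of $\phi(-x)$. Let $Q_h^\iota$, $\iota=0,1$, be their images under $x\mapsto\epsilon hx\mathbf e$, and put $Q_h=Q_h^0-Q_h^1$. Fix $\epsilon\le1/2$ small, and exchange $Q^0,Q^1$ if necessary. Then Taylor's formula gives, for all $h\le1$,
$$(\Xi*Q_h)(t)\ge ch^\varsigma,\qquad \sup|\partial^d\psi*Q_h|\le Ch^\varsigma\quad(d=a,b).\tag{11}$$
In the case $(\ell,2\ell)$, regularity gives $|\psi*Q_h|\le Ch^\ell\psi_0$. In the other case,
$$|\psi*Q_h|\le Ch^{\varpi+\sigma}\psi_0,\qquad \int|\psi*Q_h|\le Ch^{\varpi+\sigma+s}.\tag{12}$$
To see this, note that the smooth part of $\psi$ contributes at most $Ch^{m_0}\psi_0$. The contribution of $\Phi$ vanishes outside a fixed ball. By homogeneity and Taylor's formula, it is at most $Ch^{\varpi+\sigma}(1+\|x-t\|/h)^{\varpi+\sigma-m_0}$ at the point $x$.

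*Step 3: all scales.* Let $\mu_{\mathcal A}^\iota$ be the law of a sum of independent vectors indexed by $i\in\mathcal A$. The $i$-th vector is drawn from $Q_{h_i}^\iota$ with probability $\pi_i$, and is zero otherwise. The norm of the sum is at most the largest $h_i$ for which a draw is made. This gives (b).

Put $\eta=\sum\pi_i$. The laws $\mu^0_{\mathcal I},\mu^1_{\mathcal I}$ have equal moments of orders below $\ell$, and those of positive order are $O(\eta)$. Add to $\psi$ a combination of the $\omega_j$ with coefficients $O(\eta)$, chosen so that the resulting density $\tilde\psi$ gives the prescribed moments to
$$f^0=\tilde\psi*\mu^1_{\mathcal I},\qquad f^1=\tilde\psi*\mu^0_{\mathcal I}.$$
The bounds of Step 2 remain valid for $\tilde\psi$. For small $\eta_0$, all the densities $f^\iota*\mu^\iota_{\mathcal A}$ lie between $c\psi_0$ and $C\psi_0$, and $f^\iota_d(t)=\partial^d\psi_0(t)+O(\eta)$. So $f^0,f^1\in\mathcal N(L_0)$ for a fixed $L_0$.

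The factors with $i\in\mathcal A$ are common to $f^0*\mu^0_{\mathcal A}$ and $f^1*\mu^1_{\mathcal A}$. Exchanging the other factors one at a time gives
$$f^1*\mu^1_{\mathcal A}-f^0*\mu^0_{\mathcal A}=\sum_{i\notin\mathcal A}\pi_i\,\tilde\psi*Q_{h_i}*\Pi_i,\tag{13}$$
where each $\Pi_i$ is a law on the ball of radius 2 with mass at least $1-2\eta$ at the origin.

Take $\mathcal A=\emptyset$. By (11), (13) and $T(f^0)=T_0+O(\eta)$,
$$f_b^1(t)\big(T(f^1)-T(f^0)\big)=\big(\partial^a-T(f^0)\partial^b\big)(f^1-f^0)(t)\ge(c-C\eta)\sum_i\pi_ih_i^\varsigma .$$
This gives (a) for small $\eta_0$.

Finally, $\mathrm{KL}$ is at most the $\chi^2$ divergence, and hence at most $C$ times the integral of the square of (13) divided by $\psi_0$. In the case $(\ell,2\ell)$ this gives (c) at once. In the other case, use the first bound of (12) for the larger scale of each pair and the second for the smaller. The integral is then at most
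$$C\sum_{i,i'\notin\mathcal A}\pi_i\pi_{i'}(h_ih_{i'})^{\varkappa/2}\Big(\frac{\min(h_i,h_{i'})}{\max(h_i,h_{i'})}\Big)^{s/2}\le C\sum_{i\notin\mathcal A}\pi_i^2h_i^\varkappa.\qquad∎$$

*Proof of the lower bounds in Theorem 3.* In (i) and (ii), the shifts under $f^\iota$ are independent and $\mathcal F_0$-measurable, and $g_{n-1}$ has law $\mu^\iota_{\mathcal A_n}$.

(i) For either pair $(\varsigma,q)$, use one scale $h=u(q)$ with $\pi=\eta_0$. Put $\mathcal A_n=\mathcal I$ if $\rho_n\ge h$, and $\mathcal A_n=\emptyset$ otherwise. These shifts are admissible for every $p$. Let $M$ be the number of $n$ with $\rho_n<h$. If $M\ge1$, then $\rho_{(M)}<h$, and the definition of $u(q)$ forces $h\le M^{-1/q}$. The total divergence is thus at most $CMh^q\le C$, and the risk is at least $c\,u(q)^\varsigma$.

(ii) The term $u(2\ell)^\ell$ has just been obtained. In (10), discard the indices with $h_i^\sigma<R/4$; they contribute at most $R/2$. Put $\gamma_i=R_ih_i^{p-\sigma}$, and group the remaining indices by the interval $(2^{l-1},2^l]$ that contains $\gamma_i$. Let $\mathcal I$ consist of the smallest index of each group. Since $R_i=\gamma_ih_i^{\sigma-p}$ and $p<\sigma$, we have $\sum_{\mathcal I}R_i\ge cR$. Put
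$$\pi_i=\frac{\eta_0R_i}{4h_i^\sigma},\qquad \mathcal A_n=\{i\in\mathcal I:\gamma_i\le\rho_n^p\}.$$
Then $\sum\pi_i\le\eta_0$, and the two ratios differ by at least $cR$. Each dyadic interval contains at most one $\gamma_i$ with $i\in\mathcal I$, so
$$E\|g_{n-1}\|^p\le\tfrac14\sum_{i\in\mathcal A_n}\gamma_i\le\rho_n^p .$$
Let $N_i$ be the number of $n$ with $i\notin\mathcal A_n$. If $N_i\ge1$, then $h_i^{\sigma-p}\rho_{(N_i)}^p<R_i$, and (10) forces $R_i\le(RN_ih_i^{s+2\varpi})^{-1}$. The total divergence is therefore at most
$$C\sum_{\mathcal I}N_iR_i^2h_i^{s+2\varpi}\le C\sum_{\mathcal I}R_i/R\le C.$$

(iii) Part (i) with $p=\infty$ and $\rho_n\equiv\rho$ gives $N^{-\sigma/\varkappa}+\rho^\ell$. Next, use Lemma 3 with the single scale $h=1$ and $\pi=\eta_0$. On an $\mathcal F_0$-event of probability $\rho^p$, draw all the shifts independently from $\mu_{\mathcal I}^\iota$; off this event set them to zero. Given the event, the two data laws coincide, while the ratios differ by a constant. So the $L_k$ risk is at least $c\rho^{p/k}$. ∎

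A regularized ratio of ordinary kernel estimators is a symmetric function of the observations it uses. In general no such function attains the rates of Theorem 3, even on the best fixed subsample.

**Proposition.** Let $\ell=1$ and let $L$ be large enough. Suppose an estimator is a symmetric function of $(z_n)_{n\in S}$ for a nonrandom $S$. Then its maximal risk over the models of Definition 3 is at least $c\,u(\varkappa/\sigma)$.

*Proof.* Put $M=\lceil|S|/2\rceil$. Theorem 3(i) with zero shifts gives the bound $cM^{-\sigma/\varkappa}$.

At least $M$ indices of $S$ have $\rho_n\ge\rho_{(M)}$. Let $x=\epsilon(1\wedge\rho_{(M)})$ with a small fixed $\epsilon$, and put $f^0=\psi_0$ and $f^1=\psi_0(\cdot-x\mathbf e)$. By Step 1 of Lemma 3, their ratios differ by at least $cx$. Under $f^0$, shift $M$ of those observations by $x\mathbf e$. Under $f^1$, shift $|S|-M$ of them by $-x\mathbf e$. In both models $M$ observations in $S$ have p.d.f. $f^1$ and the others have p.d.f. $f^0$. The estimator thus has the same law in both, and its risk is at least $cx$. ∎

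**Example.** Let $T=f'(t)/f(t)$, $s=\ell=k=1$ and $\sigma=3$. Let $\lceil N^{2/3}\rceil$ of the bounds equal $N^{-1/3}$ and the rest equal $N^{-1/9}$. For $p\ge3$ the minimax risk is of order $N^{-1/3}$, as with no shifts. For $1\le p<3$, the sum (10) is dominated by the scale where $h^{3-p}N^{-p/9}=(RN^{2/3}h^3)^{-1}$, and the order is $N^{-(6-p)/(27-6p)}$. The estimators in the Proposition cannot improve on $N^{-2/9}$, which is slower for every $p\ge1$.

## 6. RATIO ESTIMATION FOR THE NOISE IN AUTOREGRESSION WITH VARYING COEFFICIENTS

Let $s=1$ and consider
$$x_n=\lambda_{1,n-1}x_{n-1}+\dots+\lambda_{m,n-1}x_{n-m}+\varepsilon_n,\qquad x_n=0\ \text{ for }n\le0.\tag{14}$$
The coefficients $\lambda_{i,n-1}$ are unobserved $\mathcal F_{n-1}$-measurable variables. They satisfy only $\sum_i|\lambda_{i,n-1}|\le\theta$ for a known $\theta\in(0,1)$. This is model (1) with $z_n=x_n$, and the shifts need not tend to zero.

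**Theorem 4.** Let $L$ be large enough. Consider all processes (14) with $f\in\mathcal N(L)$, $f\ge1/L$ on $[-1,1]$ and $E|\varepsilon_1|^{\bar k}\le L$. The minimax $L_k$ risk for $T$ based on $x_1,\dots,x_N$ is of order
$$N^{-\ell/(2\ell+m)}+N^{-\sigma/(\varkappa+m)}.$$

*Proof.* Put $\rho_n=\max_{1\le i\le m}|x_{n-i}|$, so that $|g_{n-1}|\le\theta\rho_n$. We first show that, for $u\le1-\theta$ and large $N$,
$$P\big(\#\{n\le N:\rho_n\le u\}<c_1Nu^m\big)\le CN^{-\bar k/2}+Ce^{-c_1Nu^m}.\tag{15}$$

Let $\vartheta=\theta^{1/m}$ and $X_n=\vartheta X_{n-1}+|\varepsilon_n|$, with $X_n=0$ for $n\le0$. By induction $|x_n|\le X_n$. By (4), $\sum_{n\le N}|\varepsilon_n|\le2LN$ outside an event of probability at most $CN^{-\bar k/2}$. In that case at least half of the $n\le N$ satisfy $X_n\le X^*=4L/(1-\vartheta)$.

Fix $n_0>2m$ with $\vartheta^{n_0-2m}X^*\le1/2$, and suppose $X_n\le X^*$. With conditional probability bounded below, the next $n_0-m-1$ noises have modulus at most $(1-\vartheta)/2$. The last $m$ values of the process then lie in $[-1,1]$. While this is so, the next value falls in $[-u,u]$ with conditional probability at least $2u/L$. Hence
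$$P(\rho_{n+n_0}\le u\mid\mathcal F_n)\ge c_2u^m\chi(X_n\le X^*).$$
Consequently, summing over $n\le N-n_0$ in one residue class modulo $n_0$,
$$E\exp\sum_n\Big[\tfrac12c_2u^m\chi(X_n\le X^*)-\chi(\rho_{n+n_0}\le u)\Big]\le1.$$
Outside the exceptional event, some class contains at least $N/(4n_0)$ such indices with $X_n\le X^*$. Markov's inequality and a union bound over the classes give (15) with $c_1=c_2/(16n_0)$.

*Upper bound.* For $q\in\{2\ell,\varkappa\}$ put $u=N^{-1/(q+m)}$ and $M=\lceil c_1Nu^m\rceil\asymp u^{-q}$. Select the indices with $\rho_n\le u$ in turn until $M$ have been selected. If at some point the number of remaining indices equals the number still needed, take them all. This defines a sample in the sense of Definition 2. Call it $I$ for $q=2\ell$ and $J$ for $q=\varkappa$.

By (15), all its indices have $\rho_n\le u$, except on an event of probability $O(N^{-\bar k/2})$. Therefore
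$$\delta\le CN^{-\ell/(2\ell+m)},\qquad \|D_\sigma(J)\|_k\le CN^{-\sigma/(\varkappa+m)}.$$
Apply Theorem 2(i) with $\tau=\nu=\sigma$ and $h=|J|^{-1/\varkappa}$.

*Lower bound.* For either pair $(\varsigma,q)$, apply Lemma 3 with one scale $h=N^{-1/(q+m)}$ and $\pi=\eta_0$. The densities $f^\iota$ are comparable to $\psi_0$, so they are admissible for large $L$. Let $g_{n-1}$ be an independent draw from $\mu^\iota_{\mathcal I}$ if $\theta\rho_n\ge h$, and zero otherwise. This is a process (14): give the lag of largest modulus the coefficient that produces $g_{n-1}$, and set the other coefficients to zero.

The conditional densities of the $x_n$ are bounded by $L$, so $P(\theta\rho_n<h)\le Ch^m$ for $n>m$. By the chain rule and Lemma 3(c), the divergence between the data laws is at most $Ch^q(m+Nh^m)\le C$. The risk is therefore at least $ch^\varsigma$. ∎

## 7. CONCLUSION

The shifts need not be smaller than the estimation error. When they have enough moments and their bounds are known, the minimax risk splits into two terms. One is the error of learning the low frequencies of the noise from the most accurate observations. The other is the error of kernel smoothing on a larger sample, where the shifts enter only through their $\sigma$-th power. With fewer moments each scale uses its own sample, and the second term of the mean absolute error is given by (10).

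The smoothness $\sigma$ is assumed known throughout, and so are the bounds $\rho_n$ in Theorem 3(i) and (ii). Adaptation to these quantities is not treated here, nor is the exact $L_k$ rate for unequal bounds when $k>1$ and $p<k\sigma$.
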